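\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{times}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\pr}{\text{Pr}}

\title{On Convergence of Best-Response Learning \\ with Policy Types: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent facing unknown partners can keep Bayesian beliefs over a library of policies (or types) and respond to what these beliefs predict. Albrecht and Ramamoorthy showed that the predictions become correct if the partners have fixed types with positive prior probability. Their proof is a reduction to a theorem of Kalai and Lehrer, which in turn rests on the Radon--Nikodym and martingale convergence theorems. We give a short proof which uses none of these. The statement as printed concerns plays of positive probability, and follows in three lines. We then prove the stronger statement behind it, which covers almost all plays, all horizons and all events. The idea is that, on the set of plays where learning fails, any bound on the ratio of true to predicted probability can be improved by a fixed factor. Hence this set has probability zero.
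\end{abstract}

\section{INTRODUCTION}

An agent which has to work with unfamiliar partners needs some way to anticipate their actions. In the type-based approach, it is given a set of candidate policies for each partner and weighs them by how well they explain the play so far. \emph{Harsanyi-Bellman Ad Hoc Coordination} (HBA) \citep{ar2013} is a general algorithm of this kind.

The basic guarantee for HBA is Theorem~1 of \citet{ar2014}, which we call the \emph{convergence theorem}. It says that, if the other agents have fixed types which HBA considers possible, then the true and predicted probabilities of future play eventually agree up to a factor $1 \pm \epsilon$. The proof occupies a separate appendix \citep{ar2014app} and has two layers. Firstly, the game is rewritten as a game with a single state. Secondly, the theorem of \citet{kl1993} is applied to the new game. All of the analytic work takes place inside the cited result.

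In this paper, we prove the convergence theorem directly, both as printed (Theorem~\ref{theo:printed}) and in the stronger forms supplied by the work of Kalai and Lehrer (Theorem~\ref{theo:main} and Corollary~\ref{cor:close}). The proof of Theorem~\ref{theo:main} sums one linear inequality over disjoint histories. It involves no change of game, no density, no expectation and no probabilistic limit theorem. For completeness, we also give a short proof of the other principal result of \citet{ar2014}, the bisimulation criterion for optimal type spaces.

\section{RELATED WORK}

The convergence theorem is an instance of \emph{merging of opinions}. \citet{bd1962} proved merging in total variation, and \citet{kl1993,kl1994} developed the multiplicative form and showed that the two forms are equivalent. Their proofs take a Radon--Nikodym derivative and apply martingale convergence to its conditional expectations. The journal treatment of HBA \citep{acr2016} retains the reduction to \citet{kl1993}.

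The shortest earlier route known to us is the standard observation that the ratio of predicted to true probability is a non-negative supermartingale. Doob's convergence theorem then gives part~(i) of our Theorem~\ref{theo:main}, and a second limit argument gives part~(ii). This leaves the difficulty in Doob's theorem. \citet{ms1999} instead turn persistent disagreement into a sequence of uncorrelated bets and rely on a law of large numbers. \citet{v2009} studies merging through betting strategies in game-theoretic probability.

Our Lemma~\ref{lem:cover} is classical. It is the version for trees of the covering lemma used to differentiate measures (e.g.\ \citep[Chapter~2]{m1995}), and \citet{aj1948} treated likelihood ratios with similar decompositions. This is the work closest to ours in method. There, the lemma is applied repeatedly, to show that a derivative exists and then that it is a density, after which merging needs a further argument. We replace these stages by a single application of the lemma, which improves a constant. We are not aware of an earlier proof of merging in this form.

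\section{PRELIMINARIES}

\subsection{MODEL}

We recall the parts of the model of \citet{ar2014} which we need. Payoffs play no role.

\begin{definition}
A \emph{stochastic Bayesian game} (SBG) has states $S$, including an initial state $s^0$ and terminal states $\bar{S}$, and finitely many players $j$ with actions $A_j$ and types $\Theta_j$. After the \emph{history} $H^t = \langle s^0,a^0,\dots,s^t \rangle$, types are drawn from a distribution $\Delta$, player $j$ of type $\theta_j$ takes action $a_j^t$ with probability $\pi_j(H^t,a_j^t,\theta_j)$, and the joint action $a^t$ leads to $s^{t+1}$ with probability $T(s^t,a^t,s^{t+1})$.
\end{definition}

The sets of states, actions and types are finite or countable. Once a terminal state is reached, we let the state stay fixed and let every player, whatever its type, repeat one fixed action. This changes no beliefs and makes every run an infinite history $H^\infty$, which we call a \emph{play}. Its prefixes are written $H^\tau$.

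We identify a finite history $h$ with its \emph{cylinder}, the set of plays which begin with $h$. \emph{Events} are the members of the $\sigma$-algebra generated by the cylinders. Any finite measure $\nu$ on the events satisfies
\begin{equation} \label{eq:outer}
\nu(D) = \inf \left\{ \nu(U) \mid U \supseteq D, \ U \text{ a union of cylinders} \right\}.
\end{equation}
This is the formula by which a measure is extended from finite histories to events in the first place (see also \citep[Theorem~1.1]{b1999}). Apart from countable additivity, it is the only property of measures we use.

\subsection{ASSUMPTIONS}

HBA controls player $i$ and observes the history. For each $j \neq i$ it has a countable set $\Theta_j^*$ of user-defined types with a prior distribution $w_j$. Throughout Section~\ref{sec:learn}, we make the assumptions of the convergence theorem:

\begin{assumption} \label{as:pure}
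$\Delta$ is \emph{pure}: each player $j \neq i$ always has the same type $\theta_j^+$.
\end{assumption}

\begin{assumption} \label{as:prior}
$\theta_j^+ \in \Theta_j^*$ and $w_j(\theta_j^+) > 0$ for all $j \neq i$.
\end{assumption}

\subsection{ALGORITHM}

\begin{definition}
The \emph{product posterior} of a type profile $\theta = (\theta_j)_{j \neq i}$ is $\pr(\theta | H^t) = \prod_{j \neq i} \pr_j(\theta_j | H^t)$, where
\begin{equation*}
\pr_j(\theta_j | H^t) \propto w_j(\theta_j) \, L(H^t | \theta_j), \qquad L(H^t | \theta_j) = \prod_{\tau < t} \pi_j(H^\tau,a_j^\tau,\theta_j).
\end{equation*}
\end{definition}

HBA plays a best response to this posterior. We only need that its action probabilities $\pi_i$ are a function of the history (chosen arbitrarily where the posterior is undefined). If the other players have the fixed types $\theta$, then play has the distribution $P_\theta$ given by
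\begin{equation} \label{eq:law}
P_\theta(H^t) = \prod_{\tau < t} \pi_i(H^\tau,a_i^\tau) \, T(s^\tau,a^\tau,s^{\tau+1}) \ \prod_{j \neq i} L(H^t | \theta_j).
\end{equation}
Put $w(\theta) = \prod_{j \neq i} w_j(\theta_j)$, and define the \emph{true} and \emph{predicted} distributions
\begin{equation*}
P = P_{\theta^+}, \qquad Q = \sum_\theta w(\theta) P_\theta .
\end{equation*}
The first product in \eqref{eq:law} does not depend on $\theta$, so $\pr(\theta | h) = w(\theta) P_\theta(h) / Q(h)$ whenever $Q(h) > 0$. Therefore, HBA's prediction $\sum_\theta \pr(\theta | h) P_\theta(\cdot | h)$ is exactly $Q(\cdot | h)$. In the notation of \citet{ar2014}, $P_\Delta(H^\tau,H^\infty) = P(H^\infty | H^\tau)$ and $P_{\pr}(H^\tau,H^\infty) = Q(H^\infty | H^\tau)$.\footnote{This is the Bayesian prediction, to which their proof applies the theorem of Kalai and Lehrer. If types were instead redrawn at each future step from a frozen posterior, the theorem would fail. For a true type which always plays A and a uniformly random rival, the true play would always be predicted with probability $0$.}

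Since $P$ is one of the terms of $Q$, every event $D$ satisfies
\begin{equation} \label{eq:grain}
P(D) \leq b_0 \, Q(D), \qquad b_0 = 1 / w(\theta^+).
\end{equation}
The proofs in the next section use nothing else about the game.

\section{LEARNING TO PREDICT} \label{sec:learn}

This section proves the convergence theorem, first as printed and then in its strong form.

\subsection{PLAYS OF POSITIVE PROBABILITY}

The printed statement concerns plays with $P(H^\infty | H^\tau) > 0$. For a history $H^\tau$ which can occur, this is equivalent to $P(H^\infty) > 0$.

\begin{theorem} \label{theo:printed}
For any $\epsilon > 0$ and any play $H^\infty$ with $P(H^\infty) > 0$, there is a time $t$ such that, for all $\tau \geq t$,
\begin{equation} \label{eq:printed}
(1-\epsilon) \, Q(H^\infty | H^\tau) \leq P(H^\infty | H^\tau) \leq (1+\epsilon) \, Q(H^\infty | H^\tau).
\end{equation}
\end{theorem}

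\begin{proof}
The cylinders $H^\tau$ decrease to $\{H^\infty\}$, so $P(H^\infty | H^\tau) = P(H^\infty) / P(H^\tau) \rightarrow 1$. By \eqref{eq:grain} we have $Q(H^\infty) > 0$, so $Q(H^\infty | H^\tau) \rightarrow 1$ as well. Hence their ratio tends to $1$.
\end{proof}

The original wording does not say what $t$ may depend on. The following example shows that it must depend on $H^\infty$, so that nothing is lost in our formulation:

\begin{example} \label{ex:uniform}
Take one state and two players, and give player $i$ a single action. Player $j$ has two types of equal prior probability. The type $\theta_A$ plays A forever. The true type also plays A, except that at each time $\tau$ it switches permanently to B with probability $2^{-\tau-2}$. With probability at least $\frac{1}{2}$ it never switches, and then its posterior never exceeds $\frac{1}{2}$. At every time $\tau$ along this play, the continuation B,B,B,\dots\ has true probability $2^{-\tau-2} > 0$, while HBA assigns it at most half as much. Thus, for $\epsilon < 1$, no time $t$ gives \eqref{eq:printed} for all continuations at once, even if $t$ may depend on the realised play.
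\end{example}

\subsection{ALMOST ALL PLAYS}

If the game keeps randomising, then every play may have probability zero, and Theorem~\ref{theo:printed} says nothing. The argument via \citet{kl1993} still has content in this case, and we now recover that content. We need one observation, which carries an inequality from histories to events:

\begin{lemma} \label{lem:cover}
Let $\lambda,\nu$ be finite measures and $D$ an event. If every play in $D$ has infinitely many prefixes $h$ with $\lambda(h) \leq \nu(h)$, then $\lambda(D) \leq \nu(D)$.
\end{lemma}

\begin{proof}
Let $U \supseteq D$ be a union of cylinders. All sufficiently long prefixes of a play in $D$ lie inside $U$, so the play has a shortest prefix $h$ with $h \subseteq U$ and $\lambda(h) \leq \nu(h)$. None of the histories so obtained properly extends another. Hence they are disjoint, and they cover $D$. Summing over them gives $\lambda(D) \leq \sum_h \lambda(h) \leq \sum_h \nu(h) \leq \nu(U)$. Now apply \eqref{eq:outer}.
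\end{proof}

\begin{theorem} \label{theo:main}
For any $\epsilon > 0$ and $P$-almost every play $H^\infty$, there is a time $t$ such that, for all $\tau \geq t$,

(i) $(1-\epsilon) \, Q(H^\sigma | H^\tau) \leq P(H^\sigma | H^\tau) \leq (1+\epsilon) \, Q(H^\sigma | H^\tau)$ for all $\tau \leq \sigma \leq \infty$,

(ii) $| P(D | H^\tau) - Q(D | H^\tau) | \leq \epsilon$ for all events $D$.
\end{theorem}

\begin{proof}
In (i), the case $\sigma = \infty$ follows from the finite cases by taking limits. Thus both parts are conditions on finite prefixes, and the plays which have no such $t$ form an event $E$. (Plays with a prefix of true probability zero are counted in $E$.)

Call $b > 0$ a \emph{bound} if $P(D) \leq b \, Q(D)$ for all events $D \subseteq E$. By \eqref{eq:grain}, $b_0$ is a bound. Put $\delta = \epsilon / (2+\epsilon)$. We show that \emph{if $b$ is a bound, then so is $b / (1+\delta)$}. Then there are arbitrarily small bounds, and so $P(E) = 0$.

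Given a bound $b$, define
\begin{equation*}
R(D) = \big[ \, b \, Q(D) - P(D \cap E) \, \big] + P(D \setminus E).
\end{equation*}
Both summands are non-negative measures, the first because $b$ is a bound. Their difference is $bQ - P$, so $| P(D) - b \, Q(D) | \leq R(D)$ for all events $D$.

Suppose that a play has $R(H^\tau) < \delta P(H^\tau)$ for all $\tau \geq t$, and put $\rho_\tau = b \, Q(H^\tau) / P(H^\tau)$. For $\tau \geq t$ and any event $D$,
\begin{equation} \label{eq:key}
\big| P(D | H^\tau) - \rho_\tau \, Q(D | H^\tau) \big| \ \leq \ \frac{R(D \cap H^\tau)}{P(H^\tau)} \ < \ \delta .
\end{equation}
Taking $D = H^\tau$ gives $|1 - \rho_\tau| < \delta$. Together with \eqref{eq:key} this yields (ii), since $2\delta \leq \epsilon$. It also yields (i), since for finite $\sigma \geq \tau$ the ratio $P(H^\sigma | H^\tau) / Q(H^\sigma | H^\tau) = \rho_\tau / \rho_\sigma$ lies between $\frac{1-\delta}{1+\delta} \geq 1-\epsilon$ and $\frac{1+\delta}{1-\delta} = 1+\epsilon$. So this play is not in $E$.

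Therefore, every play in $E$ has infinitely many prefixes $h$ with $\delta P(h) \leq R(h)$. For any event $D \subseteq E$, Lemma~\ref{lem:cover} now gives
\begin{equation*}
\delta P(D) \leq R(D) = b \, Q(D) - P(D),
\end{equation*}
which says that $b / (1+\delta)$ is a bound.
\end{proof}

Note that Theorem~\ref{theo:main} contains Theorem~\ref{theo:printed}: take $\sigma = \infty$, and observe that a play of positive probability cannot belong to a null set. This completes the proof of the convergence theorem.

\subsection{OTHER FORMULATIONS}

Does the reduction to Kalai and Lehrer give anything which our argument misses? Their result is often quoted as \emph{$\epsilon$-closeness}, in which one time $t$ serves all continuations outside a small exceptional set. (By Example~\ref{ex:uniform}, such a set is unavoidable.) It is known that this follows from part~(ii) \citep{kl1994}, and Lemma~\ref{lem:cover} makes the deduction short:

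\begin{corollary} \label{cor:close}
Let $0 < \epsilon < 1$. For $P$-almost every play and all sufficiently large $\tau$, the measures $p = P(\cdot | H^\tau)$ and $q = Q(\cdot | H^\tau)$ admit an event $G$ with $p(G), q(G) > 1-\epsilon$ and
\begin{equation} \label{eq:close}
(1-\epsilon) \, q(D) \leq p(D) \leq (1+\epsilon) \, q(D)
\end{equation}
for all events $D \subseteq G$.
\end{corollary}

\begin{proof}
By Theorem~\ref{theo:main}(ii), we may assume that $p$ and $q$ differ by at most $\epsilon^2/4$ on every event. Let $D^+$ consist of the plays with infinitely many prefixes $h$ such that $p(h) \geq (1+\epsilon) q(h)$, and define $D^-$ likewise by $p(h) \leq (1-\epsilon) q(h)$. By Lemma~\ref{lem:cover}, $D^+$ and $D^-$ satisfy these respective inequalities themselves, so $\epsilon \, q(D^\pm) \leq \epsilon^2/4$. The complement $G$ of $D^+ \cup D^-$ thus has $q(G) \geq 1-\epsilon/2$, and hence $p(G) > 1-\epsilon$. All sufficiently long prefixes of a play in $G$ satisfy both inequalities in \eqref{eq:close}, and Lemma~\ref{lem:cover} carries them to every event $D \subseteq G$.
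\end{proof}

Kalai and Lehrer also allow a weaker hypothesis than \eqref{eq:grain}, namely that $Q(D) = 0$ implies $P(D) = 0$. HBA does not need this generality, but our proof provides it. For $b = 1,2,\dots$, let $E_b$ consist of the plays in $E$ with infinitely many prefixes such that $P(h) \leq b \, Q(h)$. By Lemma~\ref{lem:cover}, $b$ is a bound for $E_b$, so the proof of Theorem~\ref{theo:main} with $E_b$ in place of $E$ gives $P(E_b) = 0$. For the remainder $E' = E \setminus \bigcup_b E_b$, Lemma~\ref{lem:cover} gives $b \, Q(E') \leq P(E') \leq 1$ for every $b$. Hence $Q(E') = 0$, and so $P(E') = 0$.

\section{OPTIMAL TYPE SPACES}

We now drop Assumptions~\ref{as:pure} and~\ref{as:prior}. \citet{ar2014} compare an ideal process $X$, in which HBA knows the types, with the user process $Y$, in which it relies on its beliefs. Both start in $s^0$, and terminal states are absorbing. Let $\mu(H^t,K | C)$ be the probability that process $C \in \{X,Y\}$ moves into the set $K \subseteq S$ after history $H^t$. Following \citet{ls1991}, they use this notion:

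\begin{definition}
A \emph{probabilistic bisimulation} is an equivalence relation on $S$ such that $\bar{S}$ is a union of classes, and $\mu(H_X^t,K | X) = \mu(H_Y^t,K | Y)$ for every class $K$ whenever $H_X^t$ and $H_Y^t$ end in equivalent states.
\end{definition}

Their Theorem~7 is the following statement. The proof is the familiar lumping argument for Markov chains \citep{ks1960}, and we claim no novelty for it. We record it to show that no preliminary reduction to Markov processes is needed.

\begin{theorem}
If there is a probabilistic bisimulation, then for every $t$ the processes $X$ and $Y$ have the same probability of terminating within $t$ steps.
\end{theorem}

\begin{proof}
Let $K,K'$ be classes. Fixing one history in the definition and varying the other shows that $\mu(H^t,K' | C)$ has a single value $m_t(K,K')$ for both processes and all $H^t$ ending in $K$. So, in both processes, the probability $x_t(K)$ that $s^t \in K$ obeys $x_{t+1}(K') = \sum_K x_t(K) \, m_t(K,K')$, with the same $x_0$. Hence the $x_t$ agree. Summing over the classes in $\bar{S}$ gives the claim.
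\end{proof}

\section{CONCLUSION}

We have proved the convergence theorem for HBA from two facts: the predicted distribution dominates a multiple of the true one, and inequalities can be summed over disjoint histories. The states of the game and the actions of HBA cancel from the posterior and need no separate treatment. The same argument proves the merging theorems of Blackwell--Dubins and Kalai--Lehrer for countably many observations per step.

Like the original proof, ours gives no estimate of the time $t$. It would be useful to know which conditions on the type spaces make the improvement step in Theorem~\ref{theo:main} quantitative.

\end{document}
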